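# Balancing Population and Vote Share in Contiguous Districts: Planar Maps Without Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Political districting divides a planar map of indivisible units into $K$ contiguous districts of equal population. Optimization models can search for plans that are competitive or that treat two parties symmetrically, but they do not reveal how well these goals can be met. This paper shows that, when turnout is bounded below, one plan nearly attains both unless the map has a bottleneck. Call a map *$k$-wide* if deleting any $k$ units leaves a connected piece holding all but a $1/k$ fraction of the population. If $K$ is a prime power and the map is $3200K$-wide, then for every distribution of voters some contiguous plan divides both the population and the partisan surplus equally, up to the weight of one region cut off by at most $2K-2$ units. For arbitrary $K$ and sufficiently large $m$, a polynomial-time algorithm attains an error of $O(\log K\log m/m)$ times the total population on $200m$-wide maps. Width of order $K$ is necessary, and no width suffices for three parties. The districts need not be compact.

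## 1. Introduction

A districting commission that adopts political fairness criteria needs to know what can be achieved. Swamy et al. (2023) formulate two such criteria, competitiveness and partisan symmetry, as objectives of integer programs, and solve these on a coarsened map. In their Wisconsin study the statewide margin is 3.2%. Their most competitive plan has a maximum margin of 9.78% and is markedly asymmetric, while their most symmetric plan has a maximum margin of 14.39%. Such experiments cannot tell whether the gaps come from the solution method or from contiguity itself.

The two objectives have a common ideal. If every district has the statewide vote share, then the asymmetry is zero and the maximum margin is as small as possible. The underlying question is therefore when a planar graph can be cut into $K$ connected parts that share two weights equally. Soltan et al. (2020) settle this for two parts in 3-connected graphs and pose the case of more parts as an open problem. High connectivity cannot be the answer for maps, since every planar graph has a vertex of degree at most five.

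This paper shows that bottlenecks of $O(K)$ units are the only obstruction when $K$ is a prime power. There are three results.

1. If $K$ is a prime power and the map is $3200K$-wide, population and votes can be balanced together. The error is at most the weight of one region cut off by $2K-2$ units (Theorem 1). On a uniformly populated square grid this is $O(K^2)$ units, however large the grid is.
2. For every $K$, a polynomial-time algorithm balances both weights with an error that tends to zero as the width grows (Theorem 2).
3. A $(K-2)$-wide map can force a one-party district, and no amount of width allows three parties to be balanced (Proposition 1).

The constants are too large to certify the Wisconsin instance. Theorem 1 is an existence result, and it is not proved here for other values of $K$.

Section 2 reviews earlier work. Section 3 states the model and the main results, and Section 4 describes the method. Section 5 examines grid maps, and Section 6 concludes. The longer proofs appear in the e-companion.

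## 2. Related Literature

### 2.1. Optimizing Political Fairness

Swamy et al. (2023) prove that a variant of competitive districting is NP-complete, and Chuang et al. (2024) give further hardness results for drawing competitive districts. Cohen-Addad et al. (2020) give exact districting algorithms for planar maps of small branchwidth. These works concern the cost of finding an optimum. The present paper estimates the value of the optimum, on maps whose branchwidth is large compared with $K$.

### 2.2. Connected Partitions of Graphs

Győri (1978) and Lovász (1977) prove that a $K$-connected graph has a partition into $K$ connected parts of prescribed sizes. Chen et al. (2007) give a weighted version, and Hajiaghayi et al. (2026) give a polynomial-time algorithm. All of these balance a single weight. Lemma 2 below adapts the topological method of Lovász, in the poset form of Björner et al. (1985).

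Lemma 1 is related to the planar grid theorem of Robertson et al. (1994). Its new feature is that the grid found is almost unpopulated, with only a constant-factor loss in size. Its proof uses fundamental cycles as in Lipton and Tarjan (1979), and a rerouting argument that is standard in the theory of graph minors.

### 2.3. Equipartitions of the Plane

When the state is a continuum, two measures can be divided equally among $K$ convex regions (Bespamyatnikh et al. 2000). Soberón (2017) discusses the consequences for gerrymandering. Karasev et al. (2014) and Blagojević and Ziegler (2014) equalize more general functions when $K$ is a prime power, and their topological theorem is used here. Akopyan et al. (2018) remove the prime power restriction for convex pieces by subdividing the pieces recursively. The rotation argument in the proof of Theorem 2 is classical; Pegden et al. (2017) use such a division for a continuous state.

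These results do not transfer directly to maps. The units inside a convex region need not form a connected set, and a district of a wide map need not be wide.

## 3. Doubly Balanced Districting

### 3.1. The Districting Problem

A *map* is a connected simple planar graph $G=(V,E)$ whose vertices are called *units*. Unit $v$ has population $p_v\ge0$, scaled so that $p(V)=1$. Throughout, $w(S)=\sum_{v\in S}w_v$ for any weight $w$. A *plan* is a partition of $V$ into $K\ge2$ nonempty connected sets $D_1,\dots,D_K$.

For $Z\subseteq V$, the *main component* $M(Z)$ is the component of $G-Z$ with population above $1/2$. It is empty if there is no such component. The *pocket* of $Z$ is $W(Z)=V\setminus M(Z)$, which includes $Z$. Enlarging $Z$ can only shrink $M(Z)$. Define
$$\eta(k)=\max\{p(W(Z)):|Z|\le k\}.$$
The map is *$k$-wide* if $k\,\eta(k)\le1$.

### 3.2. Main Results

**THEOREM 1.** *Let $K$ be a prime power, let $G$ be a $3200K$-wide map, and let $s:V\to\mathbb R$ be arbitrary. There are a plan $D_1,\dots,D_K$ and a set $Z$ of at most $2K-2$ units such that, for every $i$,*
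$$\Big|p(D_i)-\frac1K\Big|\le p(W(Z)),\qquad \Big|s(D_i)-\frac{s(V)}K\Big|\le\sum_{v\in W(Z)}|s_v|.$$

No assumption is made on degrees, face sizes, or the spatial pattern of $s$.

Call a plan *$\varepsilon$-balanced* if both left-hand sides are at most $\varepsilon$ for every $i$. When $|s_v|\le p_v$ for all $v$, the plan of Theorem 1 is $\eta(2K-2)$-balanced.

**THEOREM 2.** *Let $K\ge2$ and $m\ge1$ be integers such that*
$$\varepsilon_m:=\frac{1+2\lceil\log_2K\rceil(1+\ln m)}{m}<\frac1K .$$
*Given a $200m$-wide map with rational weights satisfying $|s_v|\le p_v$, an $\varepsilon_m$-balanced plan can be found in polynomial time.*

### 3.3. Competitive and Symmetric Districts

Let unit $v$ have $p^A_v$ and $p^B_v$ voters for parties $A$ and $B$. Assume that $\gamma p_v\le p_v^A+p_v^B\le p_v$ for some turnout rate $\gamma>0$. Let $\omega$ be the statewide vote share of $A$, and let $\omega_i$ be its share in $D_i$. The objectives of Swamy et al. (2023) are
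$$\phi_{cmpttv}=\max_i|2\omega_i-1|,\qquad \phi_{PA}=\frac1K\sum_{k=1}^K|\hat\omega_k+\hat\omega_{K+1-k}-1|.$$
Here $\hat\omega_k$ is the mean over $i$ of the numbers $\omega_i+\frac12-\omega_{(k)}$, each truncated to $[0,1]$, and $\omega_{(k)}$ is the $k$th largest share. Since $\omega$ is a weighted mean of the $\omega_i$, every plan has $\phi_{cmpttv}\ge|2\omega-1|$.

**COROLLARY 1.** *Let $s_v=p_v^A-\omega(p_v^A+p_v^B)$ be the partisan surplus. Put $\tau=K\eta(2K-2)$ under the hypotheses of Theorem 1, or $\tau=K\varepsilon_m$ under those of Theorem 2. Let $\delta=\tau/(\gamma(1-\tau))$. Then one plan has relative population deviation at most $\tau$ and satisfies*
$$\max_i|\omega_i-\omega|\le\delta,\qquad \phi_{cmpttv}\le|2\omega-1|+2\delta,\qquad \phi_{PA}\le4\delta .$$

*Proof.* Here $|s_v|\le p_v$ and $s(V)=0$. In the plan given by either theorem, district $i$ has $|s(D_i)|\le\tau/K$ and at least $\gamma(1-\tau)/K$ voters. Dividing gives $|\omega_i-\omega|\le\delta$. Hence every $\hat\omega_k$ is within $2\delta$ of $1/2$, and the other bounds follow. □

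## 4. Solution Method

The method has three stages. Coarsening finds a nearly unpopulated grid inside the map, in which $K$ district seeds can move around one another. Un-coarsening grows the seeds into nearly complete plans, continuously in their positions. Balancing shows that some position gives equal weights.

It suffices to treat 2-connected maps. If $v$ is a cut vertex, contract $W(\{v\})$ into $v$ and add up the weights. Plans of the smaller map expand to plans of $G$, and its pockets expand to the pockets of the same sets in $G$. Thus the hypotheses of both theorems pass to the smaller map, and the conclusions pass back.

### 4.1. Coarsening

**LEMMA 1.** *Let $g\ge3$, and let $G$ be a 2-connected $100g$-wide map drawn on the sphere. Then $G$ has disjoint nested cycles $C_1,\dots,C_g$, listed from the inside out, and disjoint paths $P_1,\dots,P_g$ from $C_1$ to $C_g$, such that:*

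*(a) each $P_j\cap C_a$ is a path, possibly a single unit;*

*(b) the units on or inside $C_g$ have population at most $1/g$;*

*(c) if $|Z|<g$ and $C_a$ avoids $Z$, then $C_a\subseteq M(Z)$.*

The proof is in Section EC.1. This structure is called the *hub*. Number the paths in cyclic order. For $a<g$, the *cell* in column $j$ and row $a$ consists of:

- the path $P_j\cap C_a$;
- the interior of the segment of $P_j$ from $C_a$ to $C_{a+1}$;
- the interior of the arc of $C_a$ from $P_j$ to the next path.

Cells are disjoint and connected, and consecutive cells of a row or column are adjacent. The cells of rows $1,\dots,a$ lie strictly inside $C_{a+1}$.

### 4.2. Un-coarsening

A *partial plan* $B=(B_1,\dots,B_K)$ is a tuple of disjoint nonempty connected sets of units. Partial plans are ordered by componentwise inclusion. For a set $\mathcal Q$ of partial plans, $\|\mathcal Q\|$ is the simplicial complex whose simplices are the chains in $\mathcal Q$. A nonempty complex is *$(r-1)$-connected* if every map into it from a sphere of dimension less than $r$ extends to the ball.

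Given a partial plan $A$ and sets $\Lambda_i\supseteq A_i$, let $\mathcal P(A,\Lambda)$ be the set of partial plans $B$ with $A_i\subseteq B_i\subseteq\Lambda_i$ for all $i$. A unit is *addable* to $B$ if it is unassigned and, for some $i$, lies in $\Lambda_i$ and has a neighbor in $B_i$.

**LEMMA 2.** *Let $r\ge1$. If $\mathcal Q\subseteq\mathcal P(A,\Lambda)$ contains every member that has at most $r$ addable units, then $\|\mathcal Q\|$ is $(r-1)$-connected.*

The proof is in Section EC.2. Informally, an $r$-parameter family of partial plans can be grown until at most $r$ units separate each member from its unassigned territory.

### 4.3. Balancing

Let $F(\mathbb R^d,K)$ be the space of $K$-tuples of distinct points of $\mathbb R^d$. A map is *equivariant* if it commutes with permutations of the $K$ labels. Two results of Blagojević and Ziegler (2014, Theorems 3.13 and 1.2) are used.

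- **(T1)** $F(\mathbb R^2,K)$ retracts equivariantly onto a finite, permutation-invariant simplicial complex $Y$ of dimension $K-1$.
- **(T2)** Let $K$ be a prime power and $\mathbb R^K_0=\{u\in\mathbb R^K:\sum_iu_i=0\}$. Every continuous equivariant map $F(\mathbb R^3,K)\to\mathbb R^K_0\times\mathbb R^K_0$ has a zero.

Let $\Delta=\{x\in\mathbb R^K:x\ge0,\ \sum_ix_i=1\}$.

**LEMMA 3.** *Let $K$ be a prime power, and let $f,f':Y\times\Delta\to\mathbb R^K$ be continuous and equivariant. Suppose that $f_i(y,x)$ is less than the mean coordinate of $f(y,x)$ whenever $x_i=0$. Then at some point all coordinates of $f$ are equal and all coordinates of $f'$ are equal.*

The proof is in Section EC.3. Section EC.4 combines the three lemmas to prove Theorem 1. The number $2K-2$ in that theorem is the dimension of $Y\times\Delta$.

### 4.4. An Algorithm for Any Number of Districts

Theorem 2 uses the hub as a switchboard. The details are in Section EC.5.

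**Algorithm 1.**

1. Find a hub with $g=2m$.
2. Coarsen the map outside the hub into $m$ lightly populated trees attached to it.
3. Divide the trees into $K$ balanced groups that do not interleave around the hub.
4. Connect each group inside the hub, and expand the trees.

## 5. Case Study on Grid Maps

Consider a rectangular grid with more than $k$ rows and more than $k$ columns. The rows and columns that avoid a set of $k$ units form a connected set that misses at most $k^2$ units. Hence the uniformly populated $N\times N$ grid is $3200K$-wide once $N^2\ge(3200K)^3$. For prime power $K$ and any voting pattern, Theorem 1 then gives an error of at most the population of $(2K-2)^2$ units. For fixed $K$ and $\gamma$, both objectives in Corollary 1 are within $O(N^{-2})$ of their ideal values.

Grids also show the limits of the results.

**PROPOSITION 1.** *Let $K\ge2$.*

*(a) There are maps with $\omega=1/2$ and $\eta(K-2)$ arbitrarily small in which every plan has $\phi_{cmpttv}=1$.*

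*(b) For every $k$ there is a $k$-wide map with three equally large parties such that, in every plan, at most one district contains voters of all three.*

*Proof.* (a) Take a uniformly populated grid with $K-1$ rows and $2N+1$ columns, with $N$ large. The left $N$ columns vote for $A$, the right $N$ columns vote for $B$, and the middle column is tied. Some district misses the middle column, so it lies on one side.

(b) Spread the population evenly over the outer cycle of an $N\times N$ grid, where $N\equiv1\pmod 3$ is large. Then $\eta(k)\le k^2/(4N-4)$. Place the parties on three equal arcs of this cycle. Suppose one district contains a unit of each arc. These three units cut the cycle into three gaps, each meeting at most two arcs. By planarity, any other district meets at most one gap. □

## 6. Conclusions

On sufficiently wide planar maps with turnout bounded below, contiguity creates almost no conflict between population balance, competitiveness and partisan symmetry. For a prime power number of districts, the remaining error is confined to one region behind $2K-2$ units.

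This does not make such a plan desirable. If $\omega>\frac12+\delta$ in Corollary 1, party $A$ wins every district. The efficiency gap is then $|2\omega-\frac32|$, which is nearly the worst possible value in a closely divided state. On these maps, a narrow majority can take every seat with a plan that is nearly perfect on both competitiveness and symmetry. The plan also cannot be compact in general: if the parties live at opposite ends of the state, every district must reach both ends.

Three questions remain. The first is whether Theorem 1 holds for all $K$. Result (T2) is false when $K$ is not a prime power, so another argument is needed. The second is whether the plan of Theorem 1 can be found in polynomial time. The third is the best constant in the width condition.

# E-Companion

## EC.1. Proof for Lemma 1

Write $\eta=\eta(100g)\le1/(100g)$. Form a triangulation $T$ by placing a vertex of population zero in each face of $G$ and joining it to the units of that face. Distances are measured in $T$, and $N_\rho(x)$ is the set of vertices within distance $\rho$ of $x$.

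A cycle of $T$ with at most $100g$ vertices bounds two closed discs. The main component left by deleting the units of the cycle lies in the interior of one disc. The other disc has population at most $\eta$ and is called *small*.

**Step 1: Exposed units.** Call a unit $x$ *exposed* if $N_g(x)$ meets $M(Z)$ for every $Z$ with $|Z|<g$.

*Claim.* Every unexposed unit $x$ lies inside a small disc whose boundary has fewer than $2g$ vertices, each of which is exposed or adjacent to an exposed unit.

Take $Z$ with $|Z|<g$ and $M(Z)\cap N_g(x)=\emptyset$. Discard from $Z$ the units with no neighbor in $M(Z)$. Then $x\notin Z\cup M(Z)$. Among all sets $Z$ with $|Z|<g$ and $x\notin Z\cup M(Z)$, choose one for which the component $A$ of $x$ in $G-Z$ is largest, and subject to this $Z$ is smallest. Every unit of $Z$ has neighbors in both $A$ and $M(Z)$, since otherwise it could be discarded. Also $|Z|\ge2$, because $G$ is 2-connected.

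Contract $A$ and $M(Z)$ to two points, and join them by one path of length two through each unit of $Z$. These paths cut the sphere into $|Z|$ sectors. In each sector, the two bounding units of $Z$ separate $A$ from $M(Z)$, so they share a face there. Thus $T$ has a cycle that alternates between $Z$ and faces and separates $A$ from $M(Z)$. Its small disc contains $x$.

Suppose that some $z\in Z$ is unexposed. The ball $N_g(z)$ contains $Z$ and all its neighbors. So there is a set $Z'$ with $|Z'|<g$ such that $M(Z')$ avoids these units, and it may be assumed that every unit of $Z'$ has a neighbor in $M(Z')$. Then $M(Z')\subseteq M(Z)$ and $Z'\cap Z=\emptyset$, so $Z'\subseteq M(Z)$. The connected set $A\cup Z$ therefore avoids $Z'\cup M(Z')$. This contradicts the choice of $A$ and proves the claim. In particular, exposed units exist.

**Step 2: Zones.** For exposed $x$, let $T_x$ be the plane subgraph of $T$ induced by $N_{3g}(x)$. Fix a breadth-first tree of $T_x$ rooted at $x$. Its fundamental cycles have at most $6g+1$ vertices. Call a face of $T_x$ a *hole* if it lies in the small disc of a fundamental cycle. Any two faces are separated by a fundamental cycle, so at most one face is not a hole. The *zone* $F_x$ is the union of $T_x$ and its holes.

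Suppose $x$ and $y$ are exposed and at distance more than $6g$. Then $T_y$ lies in a face $f$ of $T_x$, and $T_x$ lies in a face $f'$ of $T_y$. These two faces cover the sphere, so they are not both holes. If neither is a hole, then $F_x$ and $F_y$ are disjoint. If $f$ is a hole, then $F_y\subseteq f\subseteq F_x$. Hence the two zones are disjoint or nested.

**Step 3: Some zone has population at most $1/g$.** Suppose not. Choose a maximal set of exposed units at pairwise distance more than $6g$. Let $X$ consist of those chosen units whose zones are maximal under inclusion. These zones are disjoint, so $|X|<g$. Let $U=\bigcup_{x\in X}N_{9g+1}(x)$.

*Every component $J$ of $T-U$ lies in a small disc with at most $6g+1$ boundary vertices.* If $J$ meets $F_x$ for some $x\in X$, then $J$ lies in a hole, as required. Suppose instead that $J$ avoids these zones. Let $u$ be exposed or adjacent to an exposed unit. Then $u$ is within distance $6g+1$ of a chosen unit, which lies in $F_x$ for some $x\in X$. A path entering $F_x$ must meet $T_x$, so $u\in F_x$ or $u\in N_{9g+1}(x)$. Thus $J$ contains no such vertex $u$. Any vertex of $J$ is therefore an unexposed unit or a face incident with one, and so it lies in a disc from Step 1. As $J$ avoids the boundary of that disc, $J$ lies inside it.

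Contract each component of $T-U$ to one vertex carrying its population. Delete loops and parallel edges, and add edges to obtain a triangulation $T'$. Every vertex of $T'$ has population at most $\eta$. There is a spanning forest of $T'$ rooted at $X$, of depth at most $9g+2$, in which the contracted vertices are leaves. Add $|X|-1$ edges to make it a spanning tree. The duals of the remaining edges form a tree on the triangles of $T'$, with maximum degree three.

Charge the population of each vertex to one incident triangle. Each triangle receives at most $3\eta\le\beta:=1/(4g)$. Root the dual tree at a leaf, and repeatedly detach a minimal rooted subtree of charge at least $\beta$. Merge any remainder into an adjacent piece. Every piece has charge between $\beta$ and $4\beta$, so the number $q$ of pieces is at least $g$.

The *boundary* of a piece is the set of edges with exactly one side in it. Among edges outside the forest, at most $(q-1)+(|X|-1)<2q$ lie on boundaries, and each lies on two. So some piece has at most three boundary edges outside the forest. Its boundary has all degrees even. The part in the forest therefore has at most six vertices of odd degree, and is a union of at most three paths. Hence the vertex set $L$ of this boundary satisfies
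$$|L|\le3(18g+5)+6.$$
At most six vertices of $L$ are contracted, since each such vertex must be an end of a boundary edge outside the forest.

A connected subset of $T'-L$ avoids either all vertices of the triangles in this piece or all vertices of the other triangles. Its population is therefore at most $1-\beta$.

Let $Z$ consist of the uncontracted units in $L$, together with the boundary units of the small discs containing the contracted vertices of $L$. Then
$$|Z|\le3(18g+5)+6+6(6g+1)\le100g.$$
The set $M(Z)$ avoids these discs, so its image in $T'$ is connected and avoids $L$. Thus $\eta\ge\beta$, a contradiction.

**Step 4: Cycles and paths.** Fix an exposed $x$ whose zone has population at most $1/g$. Choose a unit $b$ outside $F_x$; its distance from $x$ exceeds $3g$. For $1\le a\le g$, let $S_a$ be the set of faces of $G$ within distance $g+2a-1$ of $x$. Every face at a unit of $N_g(x)$ belongs to $S_a$, and no face at $b$ does. The edges of $G$ with exactly one side in $S_a$ form a subgraph with even degrees. One of its cycles, $C_a$, therefore separates $x$ from $b$, and it avoids $N_g(x)$.

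Each unit of $C_a$ is incident with a face outside $S_a$, while all its faces belong to $S_{a'}$ for $a'>a$. So the cycles are disjoint. They are nested because they all separate $x$ from $b$; number them outward from $x$. They lie in $T_x$, so the face of $T_x$ containing $b$ lies outside $C_g$. This proves (b).

If $|Z|<g$, then $M(Z)$ meets $N_g(x)$, which is inside $C_1$. By (b), it also contains a unit outside $C_g$. Hence $M(Z)$ meets every $C_a$, which proves (c). It also follows that no such $Z$ separates $C_1$ from $C_g$. Menger's theorem gives $g$ disjoint paths between these cycles, meeting them only at their ends.

**Step 5: Straightening.** Keep $C_1$ and $C_g$ fixed. The argument for (b) and (c) applies to any nested cycles between them. Suppose (a) fails, and let $a$ be the least index at which it does. Then $1<a<g$, and no path returns to $C_{a-1}$ after reaching $C_a$. Some path has a *chord*: a subpath with both ends on $C_a$ and nothing else in common with $C_a$.

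If some path has a chord inside $C_a$, that chord avoids $C_{a-1}$. Replace an arc of $C_a$ by the chord so that the cycle still surrounds $C_{a-1}$. The discarded arc has an edge that is on no path, since otherwise one path would contain a cycle.

Otherwise, every path stays on or outside $C_a$ after reaching it. Take a chord of some $P_j$. Together with an arc of $C_a$, it bounds a disc that lies outside $C_a$ and avoids $C_g$. Another path meeting this arc could never leave the disc, so none does. Replace the chord by the arc, and shorten the resulting walk to a path. The first edge of the chord, which is on none of the cycles, is discarded.

Either operation reduces the number of edges in the union of the cycles and paths. After at most $|E|$ operations, (a) holds. □

## EC.2. Proof for Lemma 2

The poset $\mathcal P=\mathcal P(A,\Lambda)$ has a least element, so $\|\mathcal P\|$ is contractible. Delete the members of $\mathcal P\setminus\mathcal Q$ one at a time, in nondecreasing order of the number of assigned units. When $B$ is deleted, the set $\mathcal P_{>B}$ of larger members is still present. So the link of $B$ is the join of $\|\mathcal P_{>B}\|$ with a possibly empty complex.

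For $B'>B$, define
$$\pi(B')_i=B_i\cup\{v\in B'_i: v\text{ has a neighbor in }B_i\}.$$
Each $B'_i$ is connected, so $B<\pi(B')\le B'$. The map $\pi$ is order-preserving and idempotent. Such a map is a homotopy equivalence onto its image (Björner 1995, Section 10).

The image consists of all ways to assign a nonempty set of addable units, each to a district that may take it. This is the face poset of a join of nonempty finite sets, one for each addable unit. Since $B\notin\mathcal Q$, there are at least $r+1$ factors, so the join is $(r-1)$-connected. Hence the link of $B$ is $(r-1)$-connected.

Restoring $B$ attaches a cone over its link. Up to homotopy, this attaches only cells of dimension at least $r+1$. It therefore changes neither the components nor the homotopy groups in dimensions below $r$. Thus $\|\mathcal Q\|$ is $(r-1)$-connected. □

## EC.3. Proof for Lemma 3

Subtract the mean coordinates, so that $f$ and $f'$ take values in $\mathbb R^K_0$ and $f_i<0$ whenever $x_i=0$. Suppose $(f,f')$ has no zero.

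Write a point of $F(\mathbb R^3,K)$ as $(z_i,t_i)_{i\le K}$, with $z_i\in\mathbb R^2$ and $t_i\in\mathbb R$. Put
$$d=\min_{i\ne j}|z_i-z_j|,\qquad \rho=\max_it_i-\min_it_i,\qquad u_i=t_i-\frac1K\sum_jt_j.$$
The numbers $d$ and $\rho$ are not both zero. Let $\chi$ be $2-\rho/d$ truncated to $[0,1]$, with $\chi=0$ if $d=0$. This function is continuous and vanishes near every point with $d=0$.

For $d>0$, let $y\in Y$ be the image of $z$ under the retraction in (T1). Let $x\in\Delta$ have coordinates proportional to $\max\{0,\ d+t_i-\max_jt_j\}$. The map
$$\chi\cdot(f,f')(y,x)+(1-\chi)\cdot(u,0),$$
with the first term read as zero when $d=0$, is continuous and equivariant.

It is nonzero where $\chi=1$, by assumption. Where $\chi<1$, one has $\rho>d$. An index $i$ minimizing $t_i$ then has $u_i<0$, and has $x_i=0$ if $d>0$. So the $i$th coordinate of the first component is negative. The map has no zero, contradicting (T2). □

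## EC.4. Proof for Theorem 1

Assume that $G$ is 2-connected, as in Section 4. Put $r=2K-2$, and apply Lemma 1 with $g=32K$.

**Step 1: Moving rectangles.** Since $Y$ is compact, it can be scaled so that any two points of a configuration in $Y$ differ by at least 3 in some coordinate. Let $\kappa(u)=\frac12+\frac1\pi\arctan u$, so that $\kappa(1)-\kappa(-1)=\frac12$. For $y=((u_i,v_i))_{i\le K}\in Y$ and $x\in\Delta$, define the strictly increasing functions
$$h_1(u)=\sum_i(4+28Kx_i)\,\kappa(u-u_i),\qquad h_2(v)=\sum_i4\,\kappa(v-v_i).$$
The rectangles
$$[h_1(u_i-1),\,h_1(u_i+1)]\times[h_2(v_i-1),\,h_2(v_i+1)]$$
are pairwise disjoint, lie in $(0,32K)\times(0,4K)$, and have sides of length at least 2.

Keeping its left side fixed, reduce the width $w$ of the $i$th rectangle to $2+\min\{1,2Kx_i\}(w-2)$. Call the result $R_i(y,x)$. These rectangles vary continuously and equivariantly, and they have two further properties.

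- **(R1)** If $x_i=0$, then $R_i$ has width 2.
- **(R2)** The horizontal projections of the $R_i$ with $x_i>0$ cover a set of length at least $7K$.

To see (R2), let $I=\{i:x_i\ge1/(2K)\}$. Then $\sum_{i\in I}x_i\ge\frac12$, and the rectangles indexed by $I$ are not narrowed. Their projections cover the image under $h_1$ of $\bigcup_{i\in I}[u_i-1,u_i+1]$. For $i\in I$, the $i$th term of $h_1$ contributes at least $14Kx_i$ to the length of this image.

**Step 2: Seeds and limits.** Triangulate the $r$-dimensional space $Y\times\Delta$ by repeated barycentric subdivision. Continue until each side of each $R_i$ moves by at most $1/4$ on every simplex. The triangulation is permutation-invariant, and each set $\{x_i=0\}$ is a subcomplex. No nontrivial permutation fixes a point of $Y$, so none maps a simplex to itself.

Call district $i$ *inactive* on a simplex $\sigma$ if $x_i=0$ throughout $\sigma$, and *active* otherwise. Identify the integer point $(j,a)$ with the cell in column $j$ and row $a$. Define:

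- $A_i(\sigma)$ to be the union of the cells that lie in $R_i$ at every point of $\sigma$;
- $\Lambda_i(\sigma)$, for inactive $i$, to be the union of the cells that lie in $R_i$ at some point of $\sigma$;
- $\Lambda_i(\sigma)=V$ for active $i$.

Each $A_i(\sigma)$ is a nonempty rectangle of cells, so $A(\sigma)$ is a partial plan.

Call a column *clear* if it contains a cell of some active $A_i(\sigma)$ and no cell of any inactive $\Lambda_i(\sigma)$. Apply (R2) at one point of $\sigma$. Passing to all of $\sigma$ loses length at most $K/2$, and counting integers in a union of at most $K$ intervals loses at most $K$. By (R1), each inactive district occupies at most three columns. The number of clear columns is thus at least
$$7K-K/2-K-3K>r.$$

**Step 3: Growing the seeds.** Say that a partial plan *starves* district $i$ if its other districts have total population above $1-1/K$. Every larger partial plan then starves $i$ as well. Let $\mathcal Q(\sigma)$ consist of those $B\in\mathcal P(A(\sigma),\Lambda(\sigma))$ that satisfy both of the following conditions.

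1. $B$ starves every district that is inactive on $\sigma$.
2. $B$ starves some district, or its unassigned units lie in a pocket $W(Z)$ with $|Z|\le r$.

Passing to a face $\sigma'$ of $\sigma$ can only enlarge the sets $A_i$, shrink the sets $\Lambda_i$, and make more districts inactive. Hence $\mathcal Q(\sigma')\subseteq\mathcal Q(\sigma)$.

*Claim.* $\|\mathcal Q(\sigma)\|$ is $(r-1)$-connected.

Let $B\in\mathcal P(A(\sigma),\Lambda(\sigma))$ have a set $Z$ of at most $r$ addable units. By Lemma 2, it suffices to show that $B\in\mathcal Q(\sigma)$. Let $S$ be the union of the active districts of $B$, and $D$ the union of the inactive ones. Every unassigned neighbor of $S$ is addable. So $S$ is a union of components of $G-Z-D$.

Choose a clear column $j$ whose path $P_j$ avoids $Z$. This path meets $S$ and avoids $D$, so $P_j\subseteq S$. Choose $a>4K$ such that $C_a$ avoids $Z$. The set $D$ lies strictly inside $C_a$, and $C_a$ meets $P_j$, so $C_a\subseteq S$. By Lemma 1(c), $C_a\subseteq M(Z)$.

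Each unit of $M(Z)$ outside $C_a$ has a path to $C_a$ in $G-Z$ that never goes inside $C_a$. That unit therefore belongs to $S$. By Lemma 1(b),
$$p(S)\ge1-\eta(r)-\frac1{32K}>1-\frac1K .$$
So $B$ starves every inactive district. If there is no inactive district, then $D=\emptyset$ and $M(Z)\subseteq S$, so the unassigned units lie in $W(Z)$. This proves the claim.

Let $\mathcal P$ be the set of all partial plans. Construct an equivariant map $\Phi:Y\times\Delta\to\|\mathcal P\|$ with $\Phi(\sigma)\subseteq\|\mathcal Q(\sigma)\|$, by induction on the dimension of $\sigma$. For one simplex in each orbit, the boundary is already mapped into $\|\mathcal Q(\sigma)\|$. Since $\dim\sigma\le r$, the claim gives an extension over $\sigma$. Permuting labels defines $\Phi$ on the rest of the orbit.

**Step 4: Balancing and rounding.** Extend the maps $B\mapsto(p(B_i))_i$ and $B\mapsto(s(B_i))_i$ affinely over $\|\mathcal P\|$. Compose them with $\Phi$ to obtain $f$ and $f'$. If all members of a chain starve $i$, then on its simplex the $i$th population is below $1/K$, while the other populations have mean above $1/K$. This applies whenever $x_i=0$, so Lemma 3 gives a point at which both $f$ and $f'$ have equal coordinates.

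The image of this point under $\Phi$ is a convex combination of a chain in some $\mathcal Q(\sigma)$. The least member $B$ of the chain starves no district, since otherwise the whole chain would starve it. So the unassigned units of $B$ lie in a pocket $W(Z)$ with $|Z|\le r$.

The convex combination assigns fractions of units to districts, with equal totals of $p$ and of $s$. Divide the unassigned fraction of each unit equally among the districts. This gives numbers $\lambda_{iv}\in[0,1]$ with
$$\sum_v\lambda_{iv}w_v=\frac{w(V)}K\qquad\text{for }w\in\{p,s\}\text{ and all }i.$$
Outside $W(Z)$, these numbers are the indicators of the sets $B_i$.

Complete $B$ to a plan $D_1,\dots,D_K$ by attaching each unassigned component to an adjacent district. The indicator of $D_i$ differs from $\lambda_{iv}$ only on $W(Z)$, and there by at most 1. Hence $|w(D_i)-w(V)/K|\le\sum_{v\in W(Z)}|w_v|$ for both weights. □

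## EC.5. Proof for Theorem 2

The following theorem of Chen et al. (2007) is used. Suppose that nonnegative vertex demands in a graph can be routed fractionally to $m$ sinks, with at most $c$ passing through each vertex, its own demand included. Then one can find, in polynomial time, disjoint trees rooted at the sinks that contain all vertices of positive demand, each with total demand at most $(1+\ln m)c$.

Assume that $G$ is 2-connected. The hypothesis gives $m>K$. Apply Lemma 1 with $g=2m$.

**Coarsening.** Let $G'$ be the part of $G$ on or outside $C_{m+1}$. For $j\le m$, let the first unit of $P_j$ on $C_{m+1}$ be a sink. Give demand $p_v$ to each unit $v$ strictly outside $C_g$, and demand zero to the others.

Let $Z$ be a set of fewer than $m$ units of $G'$. It avoids some $P_j$ with $j\le m$ and some $C_a$ with $a>m$. By Lemma 1(c), every unit of $M(Z)$ outside $C_g$ reaches $C_a$, and then a sink, within $G'-Z$. The demand in $Z$ or cut off by $Z$ is thus at most $p(W(Z))\le|Z|/m$. The same bound is trivial when $|Z|\ge m$.

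By the max-flow min-cut theorem, a fractional routing with $c=1/m$ exists. The cited theorem gives $m$ trees, each with demand at most $b=(1+\ln m)/m$.

**Grouping.** Represent the trees, in column order, by consecutive intervals of a circle. The length of an interval is the demand of its tree. Spread uniformly over it the $s$-weight of the tree's units outside $C_g$. In absolute value, this weight is at most the length. Trees of demand zero are ignored.

Let $\alpha=\lfloor K/2\rfloor/K$, and rotate an arc that occupies a fraction $\alpha$ of the circle. Its $s$-weight is continuous and piecewise linear, and its average is $\alpha$ times the total. Some position attains this average. Close this arc and its complement into two circles, and recurse with $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ districts.

The result is a division of the original circle into $K$ sets with equal lengths and equal $s$-weights. No two sets interleave, since they lie in complementary arcs at the step that separates them. Each set has at most $2\lceil\log_2K\rceil$ boundary points.

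Assign each tree to a set containing an interior point of its interval. The resulting groups do not interleave. For each group, both weights differ from those of its set by at most $2\lceil\log_2K\rceil b=\varepsilon_m-1/m$. Each set has length at least $(1-1/g)/K>\varepsilon_m-1/m$, so no group is empty.

**Un-coarsening.** The *span* of a group is the range of columns from its first tree to its last. Order the groups by nonincreasing length of span. Give the $t$th group its trees, the cells of row $t$ within its span, and the cells of rows $t,\dots,m$ in the columns of its trees. These $K$ sets are connected. They are disjoint, because an earlier group with a column inside the span of a later group would interleave with it.

Attach each unassigned component to an adjacent district. The units not counted in the grouping step either have $p_v=s_v=0$ or lie on or inside $C_g$. They add at most $1/g$ to either error. The plan is therefore $\varepsilon_m$-balanced.

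**Running time.** For each unit $x$, test whether the subgraph of $T$ induced by $N_{3g}(x)$ has a face with population at least $1-1/g$. If so, take a unit in that face, attempt Steps 4 and 5 of Section EC.1, and test whether the fractional routing exists. These operations use breadth-first search, maximum flow, and at most $|E|$ reroutings. The proof of Lemma 1 shows that some $x$ succeeds. Property (c) was needed only to guarantee the routing, so any successful $x$ can be used. The grouping and un-coarsening steps also take polynomial time. □
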